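# Stabilizing Deep RNN Gradients at Radius One through Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a deep recurrent network is a sum over the paths of a grid in time and depth. Herranz-Celotti and Rouat observed that this sum can explode when the transition derivatives have radius one. They proposed a radius of a half, at which a linear layer forgets exponentially fast. We ask whether any initialization avoids both exponential explosion and exponential vanishing, between every two connected states of the grid. We show that one does: take unitary weights, and turn the recurrent matrix by the golden angle from each layer to the next. With $L$ layers and $T$ time steps, every singular value of every Jacobian then lies between $c_0/(TL^{1/5})$ and $\frac32L^{1/5}$. In contrast, no linear network with i.i.d. or periodic layers has two-sided polynomial bounds. For tied complex weights of width $d$, the largest scale at which unitary weights can have bounded gradients is exactly $2^{-1/d}$. A loss polynomial in $T$ is unavoidable in every architecture of finite width, and our dependence on $T$ is optimal for diagonal networks. Finally, we give a random initialization whose output gradients have mean square exactly one at every time lag and depth.

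## I. Introduction

Suitably scaled weights preserve the variance of the gradient through the layers of a feed-forward network [2]. In a linear network, orthogonal or unitary weights preserve all its singular values, whether through depth [3] or through time [4]. This property is known as dynamical isometry, and signal propagation in a single recurrent layer is by now understood in detail [5], [6].

Stacking recurrent layers changes the problem, because two states are joined by binomially many paths. Herranz-Celotti and Rouat [1] identified the resulting additive explosion, and their Local Stability Condition (LSC) counters it by making the time and depth radii add up to one. A similar amplification was reported in [7]. The closest constructions we know are the two modes of the pLSTM [8]. One normalizes the transitions, which concentrates the signal near a line of the grid. The other forbids one kind of turn, which confines part of the state to its own row or column. These methods control the sum of the sizes of the paths, and they all give up some of the gradient to do so.

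We ask whether that price has to be paid. **Can a deep RNN keep all singular values of all its Jacobians from both exploding and vanishing exponentially?** With unitary transitions every path has size one. The paths would therefore have to cancel almost completely, but never too completely, in every rectangle of the grid at once.

We obtain the following results:

- We give a Local Cancellation Condition (LCC), under which the sum of all paths is a single path times a scalar with polynomial upper and lower bounds. The upper bound is uniform in time, Sec. II-B.
- We prove that i.i.d. and periodic linear layers never have such bounds, Sec. III-A.
- We find the exact stability threshold for tied weights. The half of [1] is its value at width one, Sec. III-B.
- We prove that dynamical isometry over long sequences is impossible at finite width with two or more layers, Sec. III-C.
- We show that the mean square of the output gradients can nevertheless be preserved exactly, Sec. III-D.

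## II. Can the gradient paths cancel each other?

### A. Deep RNNs and notation

As in [1], the hidden states obey
$$h_{t,l}=g_h(h_{t-1,l},\,h_{t-1,l-1},\,\theta_l).$$
They have a common width $d$, and can be real or, as in the Linear Recurrent Unit [9], complex. The *transition derivatives* in time and in depth are
$$A_{t,l}=\frac{\partial h_{t+1,l}}{\partial h_{t,l}},\qquad B_{t,l}=\frac{\partial h_{t+1,l+1}}{\partial h_{t,l}}.$$
The network is *linear* if $h_{t+1,l}=A_lh_{t,l}+B_{l-1}h_{t,l-1}$.

For a node $u=(t,l)$ and integers $\tau,k\ge0$, put $n=\tau+k$, $m=\min(\tau,k)$, and
$$J_u(\tau,k)=\frac{\partial h_{t+n,\,l+k}}{\partial h_{t,l}}.$$
This Jacobian is a sum of $\binom nk$ matrix products, one for each path with $\tau$ time transitions and $k$ depth transitions. We write $j_u(\tau,k)$ for the product along the path that makes all its time transitions first. Matrix norms are operator norms.

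A network of unbounded depth and duration is **polynomially stable** if there are $C,a$ such that all singular values of all $J_u(\tau,k)$ lie between $C^{-1}(n+1)^{-a}$ and $C(n+1)^a$.

### B. The Local Cancellation Condition (LCC)

Let $\varphi=(1+\sqrt5)/2$ and $q=e^{2\pi i/\varphi^2}$, the rotation by the golden angle of about $137.5^\circ$. A network satisfies the LCC if the two ways around each cell of the grid differ by this rotation:
$$A_{t+1,l+1}B_{t,l}=q\,B_{t+1,l}A_{t,l}.\tag{1}$$
Our main result is proven in Apps. A and B.

**Theorem 1 (Stability at radius one).** *Under the LCC,*
$$J_u(\tau,k)=\binom nk_q\,j_u(\tau,k),\qquad \binom nk_q=\prod_{p=1}^k\frac{1-q^{\tau+p}}{1-q^p}.$$
*There is an absolute constant $c_0>0$ such that, for all $\tau,k\ge0$,*
$$\frac{c_0}{(n+1)(m+1)^{1/5}}\ \le\ \left|\binom nk_q\right|\ \le\ \frac32\,(m+1)^{1/5}.\tag{2}$$
*In particular, if the transition derivatives are unitary, every singular value of every Jacobian obeys these bounds. The upper bound fails with exponent $1/25$, whatever the constant.*

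For example, take $n=100$ and $k=10$ in the PascalRNN of [1], whose transitions all equal a scalar $\rho$. At $\rho=1$ the Jacobian exceeds $10^{13}$. At $\rho=\frac12$ it is bounded, but the Jacobian over the same hundred steps inside one layer is $2^{-100}$. With unitary weights satisfying the LCC, the first has norm below $2.5$ and the second is unitary.

That $q$-commutation produces Gaussian binomial coefficients is classical [10], and the same sums describe directed paths in a magnetic field [11]. Lubinsky [12] proved polynomial bounds for the Sudler product $P_N=\prod_{p\le N}|1-q^p|$, and the sharp bounds at the golden angle are $1\ll P_N\ll N$ [13], [14]. Once (1) is imposed, these already place $|\binom nk_q|$ between constant multiples of $n^{-2}$ and $n$. The exponent $1/5$ in (2) does not follow from them. We obtain it by renormalizing the three products in $P_n/(P_\tau P_k)$ together.

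### C. Networks that satisfy the LCC

**Linear networks.** Choose any unitary $A_1,B_1,B_2,\dots$, for instance independent and Haar distributed, and set
$$A_{l+1}=q\,B_lA_lB_l^{-1}.$$
The simplest case is $h_{t+1,l}=q^lh_{t,l}+h_{t,l-1}$. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ gives real orthogonal networks of every even width.

**ReLU networks.** Since $h=\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)$, the mirrored weights of [15] realize the same Jacobians in a network with concatenated ReLU activations.

**Other networks.** An approximate LCC still makes the rate of explosion small.

**Corollary 1 (Approximate cancellation).** *Suppose that, along a trajectory, each transition derivative is within $\varepsilon$ of the corresponding one in a unitary network satisfying the LCC. Then, for an absolute constant $C$,*
$$\|J_u(\tau,k)\|\le3(n+1)^{6/5}\exp(C\varepsilon^{5/11}n).$$

## III. Results

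The theorems of this section are proven in Apps. C and D.

### A. Conventional initializations are not polynomially stable

The LCC coordinates the spectra of different layers. Some such coordination is necessary.

**Theorem 2 (Spectra must balance across layers).** *In a polynomially stable linear network, all eigenvalues of all $A_l$ have modulus one, and for each fixed $p\ge1$,*
$$\sum_{l=1}^L\operatorname{tr}A_l^p=O(\log L).$$
*A linear network is therefore not polynomially stable if $(A_l)$ is periodic. It is almost surely not polynomially stable if the $A_l$ are i.i.d. Both statements hold for every choice of the $B_l$.*

For linear networks this excludes the Glorot, He, orthogonal and identity initializations, at every scale and every finite width.

### B. With tied weights the critical radius is $2^{-1/d}$

A lower bound on the gradient was sought in [1] through a super-additive and super-multiplicative matrix function. It was shown there that no nonzero one exists on general matrices, and the determinant was proposed for positive semi-definite ones. However, the determinant is super-additive for *all* matrices after a choice of phase. With tied weights this gives the sharp bound.

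**Theorem 3 (Tied weights).** *Let $A_l=A$ and $B_l=B$ in $\mathbb C^{d\times d}$. Put $\alpha=|\det A|^{1/d}$, $\beta=|\det B|^{1/d}$ and $\gamma=(\alpha^d+\beta^d)^{1/d}$. Then, for every $n$,*
$$\max_{\tau+k=n}\|J_u(\tau,k)\|\ge\frac{\gamma^n}{n+1}.$$
*Conversely, there are unitary $U,V$ such that $A=\alpha U$ and $B=\beta V$ give $\|J_u(\tau,k)\|\le2^d\gamma^n$.*

Bounded gradients are thus possible exactly when $\alpha^d+\beta^d\le1$. For $d=1$ this is the rule of [1] that the two radii add up to at most one. At equal radii the threshold is $2^{-1/d}$.

### C. A polynomial loss is unavoidable

The *spread* $\kappa$ of a network on a finite grid is the largest singular value among all its Jacobians $J_u(\tau,k)$, divided by the smallest.

**Theorem 4 (No dynamical isometry).** *Take any deep RNN of real width $d$ with at least two layers, and any trajectory over the times $1,\dots,T$. Then*
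$$\kappa\ge\tfrac12T^{1/(3d)}.$$
*For a linear network with diagonal unitary weights, $\kappa\ge T/\pi$ at every width.*

Theorem 1 gives $\kappa=O(TL^{2/5})$, already with diagonal weights. In that class it is optimal in $T$, and optimal overall up to the factor $L^{2/5}$.

### D. Random phases can preserve the mean square exactly

The parameter update involves the Jacobians that end in the last layer. For these, the criterion of [2] can be met exactly on the whole grid.

**Theorem 5 (Exact mean square).** *There is a random sequence $\lambda_0,\lambda_1,\dots$ on the unit circle with the following property. For any $L$, set $A_{L-k}=\lambda_kI$ and $B_l=I$. Then, for all $\tau,\tau'\ge0$, all $k<L$, and any node $u$ in layer $L-k$,*
$$\mathbb E\big[J_u(\tau,k)J_u(\tau',k)^*\big]=\delta_{\tau\tau'}\,I.$$

This is a statement about second moments. By a theorem of Verreault and Xu [16], the first absolute moments of these Jacobians tend to zero as $m\to\infty$.

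## IV. Discussion and Conclusions

Counting paths does not decide whether a deep RNN explodes. At radius one, a fixed rotation between consecutive layers replaces the binomial coefficient by $O(L^{1/5})$, and no direction of the gradient is lost exponentially. The update bound of [1] is proportional to $\frac1T\sum_t\sum_{t'\le t}\|\partial h_{t,L}/\partial h_{t',l}\|$. For unitary weights satisfying the LCC this is $O(TL^{1/5})$, close to the $O(T)$ obtained there by halving the radii.

Our results concern initialization, and we have not tested their effect on training. When the LCC holds only approximately, we control explosion but not vanishing. Two quantitative questions remain open. The best exponent in the upper bound of (2) lies between $1/25$ and $1/5$. We also do not know whether wide non-diagonal networks can reach a spread of $T^{O(1/d)}$ at every depth.

## Appendix A. Proving the bounds under the LCC

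Put $\omega=\varphi^2$ and $\theta=\pi/\omega$, so that $\omega=\varphi+1$ and $\omega+1/\omega=3$. Write
$$P_N=\prod_{p=1}^N|2\sin p\theta|,\qquad Q(\tau,k)=\left|\binom{\tau+k}k_q\right|=\frac{P_{\tau+k}}{P_\tau P_k}.$$

**A known function.** We use the double sine, or hyperbolic gamma, function [17, Sec. III]. For $|x|<(1+\omega)/2$ let
$$s(x)=\int_0^\infty\left(\frac{x}{\omega y}-\frac{\sinh 2xy}{2\sinh y\,\sinh\omega y}\right)\frac{dy}y.$$
Then $S=e^s$ extends meromorphically to $\mathbb C$, satisfies $S(x)S(-x)=1$, and obeys
$$\frac{S(x+1/2)}{S(x-1/2)}=2\cos\theta x,\qquad \frac{S(x+\omega/2)}{S(x-\omega/2)}=2\cos\pi x.$$

Expanding $\sinh 2xy$ gives $s(x)=x\,r(x^2)$, where every nonconstant Taylor coefficient of $r$ is negative. Hence $r$ is decreasing and concave, and $s'$ is even and strictly decreasing in $|x|$. The first functional equation gives
$$r(1/4)=\log2,\qquad r(1)=\log\big(2\cos(\theta/2)\big)=0.50118\ldots$$
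The chord between these points has slope above $-0.256$, so $-0.256\le r'\le0$ on $[0,1/4]$. It follows that
$$s(x)\le0.758\,x\quad(x\ge0),\qquad 0\le s'(0)-s'(x)\le0.77\,x^2\quad(|x|\le\tfrac12).\tag{3}$$

**Renormalization.** For real $x$, put $\sigma(x)=\varphi\,|S(x-\varphi/2)|$ and $f=\log\sigma$. On $(-1,\omega)$ the function $f(x)=\log\varphi+s(x-\varphi/2)$ is smooth. The identities for $S$ become
$$\sigma(x+1)=|2\sin\theta(x+1)|\,\sigma(x),\qquad \sigma(x+\omega)=|2\sin\pi x|\,\sigma(x),\qquad \sigma(x)\sigma(\varphi-x)=\omega.\tag{4}$$
Letting $x\to-1$ in the first two gives $\sigma(\varphi)/\sigma(0)=\omega$. The third then gives $\sigma(0)=1$. Since $\omega\equiv-1/\omega\pmod1$, iterating the first two yields
$$P_N=\sigma(N-\omega M)\,P_M\qquad\text{for all integers }N,M\ge0.\tag{5}$$
This is a form of the reciprocity law for $q$-products; compare [18].

For $x+y+w=\varphi$ define
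$$D(x,y,w)=\log\omega-f(x)-f(y)-f(w)=f(x+y)-f(x)-f(y).$$
The first expression shows that $D$ is symmetric. For any integers $\tau',k'\ge0$, (5) gives
$$Q(\tau,k)=e^{D(x,y,w)}\,Q(\tau',k'),\qquad x=\tau-\omega\tau',\quad y=k-\omega k'.\tag{6}$$
We are free to choose $\tau'$ and $k'$. The next lemma, proven in App. B, says that a good choice always exists. We allow $D=-\infty$ at a pole of $\sigma$.

**Lemma 1 (One step).** *Any real triple with sum $\varphi$ is congruent modulo $\omega$, entry by entry, to a triple with sum $\varphi$, entries in $(-1-\omega,\omega)$, and $D\le0.19<\frac15\log\omega$.*

**Proof of Theorem 1.** By (1), moving a depth transition ahead of the time transition just before it multiplies a path by $q$. Each path therefore equals $q^{\nu}j_u(\tau,k)$, where $\nu$ counts the pairs in which a depth transition precedes a time transition. The sum of $q^\nu$ over all paths is $\binom nk_q$ [10]. Since $Q$ is symmetric and $Q(\tau,0)=1$, it suffices to prove (2) for $1\le k\le\tau$.

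*Upper bound.* We bound $Q(\tau,k)$ in terms of $k$ for every $\tau\ge0$. First,
$$Q(\tau,1)\le\frac1{\sin\theta}<1.1,\qquad Q(\tau,2)\le\frac{1+\cos\theta}{2\sin\theta\sin2\theta}<1.1.$$

For $k\ge3$, apply Lemma 1 to $(\tau,k,\varphi-\tau-k)$ and write the first two entries of the new triple as $\tau-\omega\tau'$ and $k-\omega k'$. The entries are below $\omega$, so the integers $\tau',k'$ are nonnegative. They are above $-1-\omega$, so $k'<(k+1+\omega)/\omega$. With (6), we get
$$Q(\tau,k)\le\omega^{1/5}Q(\tau',k'),\qquad k'-\sqrt5<\frac{k-\sqrt5}{\omega}.$$
Repeat until the second argument is at most $2$, say after $p$ steps. Before the last step it was at least $3$, so $3-\sqrt5\le\omega^{1-p}k$ and $\omega^p\le3.43\,k$. Therefore
$$Q(\tau,k)\le1.1\,(3.43\,k)^{1/5}<\tfrac32k^{1/5}.$$

*Lower bound.* Let $G_p=(\omega^p-\omega^{-p})/\sqrt5$, which gives the Fibonacci numbers $0,1,3,8,\dots$ of even index. They satisfy
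$$G_p-\omega G_{p-1}=\omega^{1-p}.$$
For $N\ge0$ put $N'=\lfloor(N+\frac12)/\omega\rfloor$ and $x=N-\omega N'\in[-\frac12,\omega-\frac12)$. The function $f$ is Lipschitz on $[-\frac12,\omega-\frac12+\omega^{-1}]$, a compact subinterval of $(-1,\omega)$. For $p\ge2$, (5) therefore gives
$$\frac{P_{N+G_p}}{P_N}=\frac{\sigma(x+\omega^{1-p})}{\sigma(x)}\,\frac{P_{N'+G_{p-1}}}{P_{N'}}=e^{O(\omega^{-p})}\frac{P_{N'+G_{p-1}}}{P_{N'}}.$$
After $p-1$ steps we are left with a single factor $|2\sin M\theta|$, where $1\le M\le N\omega^{1-p}+2$. Since $1/\omega$ is a quadratic irrational, this factor is $\gg1/M$. Thus
$$\frac{P_{N+G_p}}{P_N}\gg\frac{G_p}{N+G_p}.\tag{7}$$

If $N<G_p$ and $p\ge2$, then $N'<G_{p-1}$, because $\omega^{1-p}<\frac12$. By (5),
$$P_NP_{G_p-1-N}=\sigma(x)\,\sigma(\varphi-x+\omega^{1-p})\,P_{N'}P_{G_{p-1}-1-N'}.$$
By (4), the two factors $\sigma$ have product $\omega e^{O(\omega^{-p})}$. Iterating recovers the reflection principle of [14], [19]:
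$$P_NP_{G_p-1-N}\asymp G_p.\tag{8}$$

Let $G$ be the least $G_p$ exceeding $k$, so that $G\le3k$. By the definition of $Q$,
$$\frac{P_{\tau+G}}{P_\tau}=Q(\tau,k)\;Q(\tau+k,G-k)\;P_kP_{G-k}.$$
The left side is $\gg G/n$ by (7). The upper bound gives $Q(\tau+k,G-k)\ll k^{1/5}$, and (8) gives $P_kP_{G-k}\le2P_kP_{G-1-k}\ll G$. Hence $Q(\tau,k)\gg n^{-1}k^{-1/5}$.

*The exponent $1/25$ fails.* Let $N_p=G_p+G_{p-3}+G_{p-6}+\cdots$, summed over positive indices, so that $N_p\asymp\omega^p$. Along the three residue classes of $p$ modulo $3$, the numbers $N_p-\omega N_{p-1}$ converge to $\omega^{-i}/(1-\omega^{-3})$ for $i=0,1,2$. These limits are
$$\frac\varphi2+\frac14,\qquad\frac\varphi2-\frac\varphi4,\qquad\frac\varphi2-\frac\omega4,$$
and their sum is $\varphi$. By (6) and the symmetry of $D$,
$$\log\frac{Q(N_{p+1},N_p)}{Q(N_p,N_{p-1})}\longrightarrow s(\omega/4)+s(\varphi/4)-s(1/4)-\log\varphi.$$
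Concavity of $r$ on $[1/4,1]$ gives $s(\omega/4)>0.4237$. The bound on $r'$ gives
$$s(\varphi/4)-s(1/4)\ge\frac{\varphi-1}4\log2-\frac{0.256}4\cdot\frac{\varphi^2-1}{16}>0.1006.$$
The limit is therefore at least $0.043$, which exceeds $\frac1{25}\log\omega$. QED

**Proof of Corollary 1.** Collect all layers into one state. In the unperturbed network, its Jacobian over $n$ steps has at most $n+1$ nonzero block diagonals. By Theorem 1 its norm is at most $w_n=\frac32(n+1)^{6/5}$.

Each one-step Jacobian is perturbed by at most $2\varepsilon$. If $v_n$ is the supremum of the norms of the perturbed $n$-step Jacobians, telescoping gives
$$v_n\le w_n+2\varepsilon\sum_{i=0}^{n-1}w_i\,v_{n-1-i}.$$
We have $\sum_iw_ie^{-\eta(i+1)}\ll\eta^{-11/5}$ for all $\eta>0$. Taking $\eta=C\varepsilon^{5/11}$ makes this sum at most $1/(4\varepsilon)$. Induction then gives $v_n\le2w_ne^{\eta n}$. QED

## Appendix B. Bounding one renormalization step

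**Proof of Lemma 1.** Among the congruent triples with sum $\varphi$, take one with the least sum of squares, and order it as $x\le y\le w$. Then $w\le x+\omega$, since otherwise $(x+\omega,y,w-\omega)$ would have a smaller sum of squares. In particular
$$x\ge\frac{\varphi-2\omega}3>-1.207,\qquad w\le\frac{\varphi+2\omega}3<\omega.$$

*Case 1: $x\ge0$.* Consider the triangle of nonnegative triples with sum $\varphi$. By (4), $D=0$ on its boundary. At an interior critical point, $f'(x)=f'(y)=f'(w)$. Two arguments with the same value of $f'$ are either equal or have sum $\varphi$, and the latter is impossible in the interior. The only interior critical point is thus the center. There, by (3),
$$D=3s(\varphi/6)-\log\varphi<0.14.$$

*Case 2: $x<0\le y$.* Suppose first that $x>-1$. For $0\le v\le y$ we have $x+v<v$ and $(x+v)+v\le\varphi$. So $x+v$ is at least as far from $\varphi/2$ as $v$ is, and $f'(x+v)\le f'(v)$. Hence
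$$D=\int_0^y\big(f'(x+v)-f'(v)\big)\,dv\le0.$$

If $x\le-1$, then $1\le y\le w\le\varphi$. Since $s\ge0$ on $[0,1]$, we have $f(y)+f(w)\ge\log\omega$. Also $|2\sin\theta(x+1)|<\frac12$, so (3) and (4) give
$$f(x)\ge\log2+\log\varphi-0.758\,(\varphi/2+0.207)>0.$$
Again $D\le0$.

*Case 3: $y<0$.* Put $a=-x$, $b=-y$ and $c=1-a-b$. The condition $w\le x+\omega$ becomes $a\le c$. Thus
$$0<b\le a\le c,\qquad a\le\tfrac12,\qquad b\le\tfrac{1-c}2\le\tfrac13.$$
Apply the first identity of (4) to the four terms of $D=f(c-1)+f(0)-f(-a)-f(-b)$, and use
$$\sin\theta(1-a)\,\sin\theta(1-b)=\sin\theta\,\sin\theta c+\sin\theta a\,\sin\theta b.$$
This gives $D=\log(1+X)+Y$, where
$$X=\frac{\sin\theta a\,\sin\theta b}{\sin\theta\,\sin\theta c},\qquad Y=\big[f(1)-f(1-b)\big]-\big[f(c+b)-f(c)\big].$$
Both intervals in $Y$ have length $b$ and lie in $[c,1]$. By (3),
$$Y\le0.77\cdot\frac{1-c}2\cdot\max\Big(\frac\varphi2-c,\;1-\frac\varphi2\Big)^2.\tag{9}$$

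We compare this triple with $(x+\omega,\,y+\omega,\,w-2\omega)$. Its last entry is $-\omega-c$, so all its entries lie in $(-1-\omega,\omega)$. By the second identity of (4), passing to it adds $\log R$ to $D$, where
$$R=\frac{\sin\pi c\;|\sin\pi(c-1/\omega)|}{\sin\pi a\,\sin\pi b}.$$
Let $Z=\min(X,RX)$. Since $(1+X)\min(1,R)\le1+Z$, the better of the two triples has
$$D\le\log(1+Z)+Y.$$

For $c\ge\frac12$ we have $a+b\le\frac12$, so
$$Z\le X\le\frac{\sin^2(\theta/4)}{\sin\theta\,\sin(\theta/2)}<0.166.$$
For $c\le\frac12$, note that $\sin\pi v/\sin\theta v$ decreases on $(0,1)$. Using $a\le\frac12$ and $b\le\frac13$, we obtain
$$Z\le RX\le\frac{\sin(\theta/2)\sin(\theta/3)}{\sin(\pi/3)\sin\theta}\cdot\frac{|\sin\pi(c-1/\omega)|}{\sin\theta c}\le\frac{|\sin\pi(c-1/\omega)|}{3.67\,\sin\theta c}.$$
The last expression decreases on $[\frac13,\frac1\omega]$ and increases on $[\frac1\omega,\frac12]$, so it suffices to evaluate it at endpoints. Together with (9), this gives the following upper bounds.

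| Range of $c$ | $Z$ | $Y$ | $\log(1+Z)+Y$ |
|---|---|---|---|
| $[1/3,\ 0.45]$ | $0.113$ | $0.059$ | $0.167$ |
| $[0.45,\ 0.5]$ | $0.175$ | $0.028$ | $0.190$ |
| $[0.5,\ 1)$ | $0.166$ | $0.019$ | $0.173$ |

In every case $D\le0.19$, while $\frac15\log\omega=0.1924\ldots$ QED

## Appendix C. Proving the obstructions

**Proof of Theorem 2.** The Jacobians inside layer $l$ are the powers $A_l^\tau$. Two-sided polynomial bounds force the eigenvalues of $A_l$ onto the unit circle.

For $u$ in the first layer and $|z|<1$, summing over paths gives
$$F(z)=\sum_{\tau\ge0}J_u(\tau,L-1)z^\tau=(I-zA_L)^{-1}B_{L-1}\cdots B_1(I-zA_1)^{-1}.$$
Polynomial stability bounds both $\|F(0)^{-1}\|$ and $\max_{|z|=1/2}\|F(z)\|$ by a polynomial in $L$. Put $S_p=\sum_{l\le L}\operatorname{tr}A_l^p$. On $|z|=\frac12$ we then have
$$g(z):=\log\left|\frac{\det F(z)}{\det F(0)}\right|=\operatorname{Re}\sum_{p\ge1}\frac{S_pz^p}p\le H,\qquad H=O(\log L).$$
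The function $H-g$ is nonnegative with mean $H$, so its Fourier coefficients have modulus at most $H$. Hence $|S_p|\le2^{p+1}pH$.

By Newton's identities, a matrix whose positive powers all have trace zero is nilpotent. If $(A_l)$ is periodic, the direct sum over one period is invertible, so one of its powers has nonzero trace. The corresponding $S_p$ grows linearly in $L$, a contradiction.

If the $A_l$ are i.i.d., we may assume that their eigenvalues almost surely have modulus one, since otherwise some layer almost surely violates that condition. Then, for some $p$, the bounded variable $\operatorname{tr}A_1^p$ is not almost surely zero. If its mean is nonzero, the law of large numbers rules out $S_p=O(\log L)$ almost surely. If its mean is zero, the law of the iterated logarithm does. QED

**Proof of Theorem 3.** As usual for two-dimensional systems [20], write
$$(A+zB)^n=\sum_{k=0}^nJ_u(n-k,k)\,z^k.$$
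We use the averaging argument behind Visser's inequality [21]. The mean of $\det(A+\zeta zB)$ over the $d$-th roots of unity $\zeta$ is $\det A+z^d\det B$. Choose $|z|=1$ to align these two terms. Then some $z_0$ on the unit circle satisfies
$$|\det(A+z_0B)|\ge|\det A|+|\det B|=\gamma^d.$$
Thus $\gamma^n\le\|(A+z_0B)^n\|\le\sum_k\|J_u(n-k,k)\|$, which is the lower bound.

For the converse, let $U,V$ be the clock and shift matrices, with $U^d=V^d=I$ and $UV=\zeta VU$ for $\zeta=e^{2\pi i/d}$. The coefficients $\binom dk_\zeta$ vanish for $0<k<d$, so
$$(\alpha U+z\beta V)^d=(\alpha^d+z^d\beta^d)I.$$
Since $\alpha+\beta\le2\gamma$, it follows that $\|(\alpha U+z\beta V)^n\|\le2^d\gamma^n$ on $|z|=1$. The Jacobians are Fourier coefficients of this function, so they obey the same bound. QED

**Proof of Theorem 4.** Fix two adjacent layers. For $t'\le t$, let $\Phi(t',t)$ and $\Psi(t',t)$ be the Jacobians from time $t'$ to time $t$ inside the lower and the upper layer. Let $K(t',t)$ be the Jacobian from the lower to the upper layer, with $K(t,t)=0$. The chain rule gives
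$$K(1,t)=\Psi(t',t)K(1,t')+K(t',t)\Phi(1,t').$$
For a unit vector $e$, put $v_t=\Psi(t,T)K(1,t)e$. Then, for $t'<t$,
$$v_t-v_{t'}=\Psi(t,T)\,K(t',t)\,\Phi(1,t')\,e.$$

Let $a$ and $b$ be the smallest and largest singular values in the definition of $\kappa$. We may assume $a>0$, and $b\ge1$ because $J_u(0,0)=I$. The $T$ points $v_t$ lie in the ball of radius $b^2$ in $\mathbb R^d$ and are at least $a^3$ apart. Comparing volumes gives
$$T\le(1+2b^2/a^3)^d\le(3\kappa^3)^d,$$
which proves the first claim.

In the diagonal case, consider one coordinate, and let $z$ be the ratio of its recurrent weights in the two layers. The corresponding entry of $K(t',t)$ has modulus $|p_t-p_{t'}|$, where $p_t=1+z+\dots+z^{t-1}$. These $T$ points lie on a circle or a line. Their convex hull has perimeter at most $\pi$ times its diameter, and the diameter is at most $b$. Two of the points are therefore within $\pi b/T$ of each other, so $\kappa\ge T/\pi$. QED

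## Appendix D. Proving the exact mean square

We use three known results.

1. The eigenvalues of a Haar matrix in $U(N)$ form the determinantal process of the projection onto $\operatorname{span}(1,z,\dots,z^{N-1})$ in $L^2$ of the circle.
2. If $H\subset H'$ are finite-dimensional subspaces of this $L^2$ space, their determinantal processes can be coupled so that the first is contained in the second [22], [23].
3. The representations $\operatorname{Sym}^\tau\mathbb C^N$ of $U(N)$, for $\tau\ge0$, are irreducible and pairwise inequivalent. Their characters are therefore orthonormal.

**Proof of Theorem 5.** By the first two results, the eigenvalue processes of $U(N)$ and $U(N+1)$ can be coupled so that the second adds exactly one point to the first. Chain these couplings into a Markov chain, and let $\lambda_k$ be the point added at size $k+1$. For every $k$, the set $\{\lambda_0,\dots,\lambda_k\}$ is then distributed as the spectrum of a Haar matrix $W\in U(k+1)$.

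For $u$ in layer $L-k$, summing over paths gives
$$J_u(\tau,k)=\sum_{\tau_0+\dots+\tau_k=\tau}\lambda_0^{\tau_0}\cdots\lambda_k^{\tau_k}\;I.$$
This expression is symmetric in $\lambda_0,\dots,\lambda_k$. Jointly in $\tau$, it has the law of $\operatorname{tr}(\operatorname{Sym}^\tau W)\,I$. The third result finishes the proof. QED
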